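\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Poisson eigenvalue statistics for heavy-tailed\\ random tensors with a regular law}
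\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generic symmetric tensor of order $p\geq3$ and dimension $N$ has exponentially many eigenvalues and E-eigenvalues. We prove that their local statistics are Poisson for every random tensor whose norm is at most $e^{o(N)}$ with high probability and whose law is asymptotically invariant, in total variation, under shifts up to some size $e^{-o(N)}$. Neither independence nor moments are assumed. The spectrum is unfolded by its empirical local density. The convergence holds for a single sample, uniformly over the convex regions containing a proportion $e^{-o(N)}$ of the spectrum. The limiting process is planar, except around the real eigenvalues of a real tensor, where it lives on the line.

The theorem applies to Wigner tensors and to Lévy tensors of every index $\alpha\in(0,2)$ when the entries have a density of bounded variation. After a Gaussian perturbation of size $e^{-\sqrt N}$, it also applies to every heavy-Wigner tensor and to the adjacency tensor of every $p$-uniform hypergraph.
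\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{General framework}

\paragraph{Symmetric tensor.}
The order $p\geq3$ is fixed, $d:=p-1$, and the dimension $N\geq2$ tends to infinity. For $\K=\R$ or $\C$, let $\cS_\K\subset(\K^N)^{\otimes p}$ be the space of symmetric tensors. Vectors and tensors carry the Euclidean norm. For $x\in\C^N$, we write $x^{\circ k}=(x_i^k)_i$ and
\[
(T.x^{d})_i=\sum_{j_1,\ldots,j_d}T_{i,j_1,\ldots,j_d}\,x_{j_1}\cdots x_{j_d},\qquad T.x^p=x^\intercal(T.x^d).
\]
A sequence $\Lambda=\Lambda_N\geq1$ is \emph{subexponential} if $\log\Lambda_N=o(N)$.

\paragraph{Eigenvalues for tensors.}
Following Qi \cite{Qi} (see also Lim \cite{Lim}), $\lambda\in\C$ is an \emph{eigenvalue} of $T$ if $T.x^d=\lambda x^{\circ d}$ for some $x\neq0$, and an \emph{E-eigenvalue} if $T.x^d=\lambda x$ for some $x$ with $x^\intercal x=1$. For generic $T$, these two notions are the cases $r=p$ and $r=2$ of the system
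\begin{equation}\label{eq:eig}
T.x^{d}=\lambda\,x^{\circ(r-1)},\qquad \sum_{i=1}^Nx_i^r=1 .
\end{equation}
We fix $r\in\{2,p\}$, use the word eigenvalue in both cases, and write $\Sp(T)$ for the set of eigenvalues. By Lemma \ref{lem:generic}, its cardinality for generic $T$ is
\[
D=Nd^{N-1}\quad(r=p),\qquad D=\frac{d^N-1}{d-1}\quad(r=2,\ p\text{ even}),\qquad D=2\,\frac{d^N-1}{d-1}\quad(r=2,\ p\text{ odd}).
\]
A real symmetric tensor may have non-real eigenvalues. The \emph{type} of an eigenvalue is $\beta(\lambda)=1$ if $\K=\R$ and $\lambda\in\R$, and $\beta(\lambda)=2$ otherwise. We identify $\R^1$ with the real axis and $\R^2$ with $\C$.

\paragraph{Local statistics.}
For $\lambda\in\Sp(T)$, let $R_1(\lambda)\leq R_2(\lambda)\leq\cdots$ be the distances from $\lambda$ to the other eigenvalues. Fix any subexponential sequence of integers $m=m_N\to\infty$. The \emph{unfolded spectrum seen from $\lambda$} is
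\[
\Xi_\lambda:=\sum_{\lambda'\in\Sp(T)\setminus\{\lambda\}}\delta_{(\lambda'-\lambda)\,m^{1/\beta(\lambda)}/R_m(\lambda)} .
\]
It belongs to the space $\mathcal N$ of locally finite point measures on $\C$, with the vague topology. Let $\Pi_\beta\in\mathcal N$ be the homogeneous Poisson process on $\R^\beta$ having on average one point in the unit ball.

\subsection{Main results}

Bonnin and Imbert \cite{BI} study heavy-Wigner and Lévy tensors. They identify the group that preserves eigenvalues, compute the limits of the trace invariants, and obtain limiting spectra for matrix contractions. We turn to the eigenvalues of the tensor itself. For heavy-tailed matrices, a central question since Cizeau and Bouchaud \cite{CB} is to find where the eigenvalues repel and where they are Poisson. We show that for $p\geq3$ they are Poisson throughout the spectrum, whatever the tails, as soon as the law is slightly smooth.

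\begin{definition}\label{def:regular}
A sequence of random tensors $T=T^{(N)}\in\cS_\K$ is \emph{regular} if there is a subexponential sequence $L_0$ such that
\[
\P(\|T\|>L_0)\to0\qquad\text{and}\qquad\sup_{H\in\cS_\K,\ \|H\|\leq1/L_0}d_{\mathrm{TV}}(T+H,T)\to0 ,
\]
where $d_{\mathrm{TV}}$ is the total variation distance between the laws.
\end{definition}

A \emph{region} is a subset of $\C$ which is convex or has convex complement.

\begin{theorem}\label{thm:main}
Let $p\geq3$, $r\in\{2,p\}$, $\K\in\{\R,\C\}$, and let $T$ be regular. With probability tending to one, $|\Sp(T)|=D$. For every bounded continuous $\Phi:\mathcal N\to\R$ and every subexponential $\Lambda$,
\[
\sup_{\Omega}\ \Bigg|\frac1{|\Sp(T)\cap\Omega|}\sum_{\lambda\in\Sp(T)\cap\Omega}\Big(\Phi(\Xi_\lambda)-\pi_{\beta(\lambda)}(\Phi)\Big)\Bigg|\longrightarrow0\quad\text{in probability},
\]
where $\pi_\beta(\Phi):=\E\,\Phi(\Pi_\beta)$ and the supremum is over the regions $\Omega$ with $|\Sp(T)\cap\Omega|\geq D/\Lambda$.
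\end{theorem}

The region may depend on the sample. One can take the whole plane, a small disc, or the exterior of a disc selecting a proportion $N^{-100}$ of the eigenvalues. If $\K=\C$, or if $\Omega$ avoids the real axis, the continuous mapping theorem gives the usual spacing statistics over $\Sp(T)\cap\Omega$. The empirical law of $mR_1^2/R_m^2$ tends to the standard exponential law. The empirical law of the complex spacing ratio $(\lambda'-\lambda)/(\lambda''-\lambda)$ of \cite{SRP}, where $\lambda'$ and $\lambda''$ are the first and second nearest neighbours of $\lambda$, tends to the uniform law on the unit disc.

\paragraph{Wigner and Lévy tensors.}
For independent entries, regularity is easy to check.

\begin{corollary}\label{cor:levy}
Assume that the entries $T_{i_1,\ldots,i_p}$, $i_1\leq\cdots\leq i_p$, are independent and have densities on $\K$. Assume that, for some fixed $\gamma>0$, their absolute moments of order $\gamma$ and the total variations of their densities have a common subexponential bound. Then Theorem \ref{thm:main} applies. This includes Wigner tensors, and Lévy tensors of any index $\alpha\in(0,2)$, whose unnormalized entries have fixed densities of bounded variation.
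\end{corollary}

\paragraph{Perturbed tensors.}
Very little randomness is needed.

\begin{corollary}\label{cor:smooth}
Let $A\in\cS_\K$ be deterministic or random, with a subexponential bound on $\|A\|$ holding with probability tending to one. Let $G$ be an independent standard Gaussian vector of $\cS_\K$ and let $1/\sigma_N$ be subexponential. Then Theorem \ref{thm:main} applies to $A+\sigma_NG$. One may take for $A$ any heavy-Wigner tensor, or the adjacency tensor of any $p$-uniform hypergraph.
\end{corollary}

\paragraph{Scope.}
The unfolding scale is read from the sample, and we do not identify it with a deterministic density. We do not compute the proportion of real eigenvalues, and the theorem is silent on exponentially small parts of the spectrum. Discrete laws are not covered. The conclusion can fail for them, as it does for the sparse Erd\H{o}s-Rényi hypergraph (Remark \ref{rem:ER}).

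\paragraph{Outline.}
By regularity, we may add two small independent perturbations to $T$. In Section \ref{sec:stab}, a degree count shows that after the first one almost all eigenvalues are well conditioned, with separated eigenvectors. The second perturbation moves each of them with gradient $x^{\otimes p}$. In Section \ref{sec:corr}, we use $p\geq3$ to show that these gradients are sufficiently independent to give smooth joint densities. All losses are subexponential, whereas the spacing is exponentially small. This is why no information on the global law or on the localization of eigenvectors is needed. Theorem \ref{thm:main} is proved in Section \ref{sec:poisson}, and the corollaries in Sections \ref{sec:levy} and \ref{sec:hyper}.

\subsection{Relation to previous works}

\paragraph{Random matrices.}
The situation for $p=2$ is different. Wigner matrices have Wigner-Dyson statistics in the bulk \cite{ESY,TV}. For Lévy matrices, Aggarwal, Lopatto and Yau \cite{ALY} proved GOE statistics in a range of energies, and a transition to Poisson statistics at large energies is predicted for $\alpha<1$ \cite{TBT}.

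\paragraph{Eigenvalues of random tensors.}
For $r=p$, Cooper \cite{Cooper} studied the spectral radius of random sign tensors. For Gaussian models with $r=2$, Breiding and Bürgisser \cite{BB} computed the law of one eigenvalue of a non-symmetric tensor, with a Hermitian normalization. Kent-Dobias and Kurchan \cite{KK} counted complex critical points, and Sasakura \cite{Sas} studied joint distributions of eigenvectors. The closest published result known to us is due to Subag and Zeitouni \cite{SZ}: the extreme real E-eigenvalues of the real Gaussian tensor converge to a Poisson process. They also follow critical points under a small independent perturbation. Their proof rests on Gaussian Kac-Rice computations, and it concerns a part of the spectrum outside the range of Theorem \ref{thm:main}.

\paragraph{Local random energy model.}
Poisson statistics at exponentially small scales are known for number partitioning and for spin glasses \cite{BCMN,BK,BGK}, following a conjecture of Bauke and Mertens \cite{BM}. We borrow from these works the computation of factorial moments in which tuples are sorted by rank. There, the levels are linear functions of the disorder, indexed by a known set. Here they are branches of an algebraic function of exponential degree.

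\paragraph{Condition numbers.}
Average and smoothed estimates for eigenpairs under complex Gaussian noise appear in \cite{ABBCS} for matrices, and average estimates in \cite{Bre} for non-symmetric tensors. Proposition \ref{prop:stable} is an estimate in the same spirit, valid for real symmetric noise around an arbitrary tensor.

\section{Stability of the eigenvalues}\label{sec:stab}

In this section, we show that a small perturbation of any tensor has few ill-conditioned eigenvalues.

The \emph{real coordinates} of a tensor in $\cS_\K$ are its entries with $i_1\leq\cdots\leq i_p$ if $\K=\R$, and their real and imaginary parts if $\K=\C$. Fix a smooth probability density $\psi$ supported in $[-1,1]$. Let $U\in\cS_\K$ have independent real coordinates with density $\psi$, so that $\|U\|\leq N^p$. Constants $C$ may depend on $p$ and $\psi$ and may change from line to line.

\subsection{Generic tensors}

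An \emph{eigenline} is the line $\C x$ spanned by a solution of \eqref{eq:eig}. Such a solution satisfies $\|x\|\geq1$.

\begin{lemma}\label{lem:generic}
There is a proper algebraic subset $\cZ\subset\cS_\C$ such that the following holds outside $\cZ$.
\begin{enumerate}
\item The Jacobian of \eqref{eq:eig} in $(\lambda,x)$ is invertible at every solution, and the solutions form a finite unramified covering of $\cS_\C\setminus\cZ$. On each local branch,
\begin{equation}\label{eq:grad}
\dd\lambda[S]=S.x^p,\qquad S\in\cS_\C .
\end{equation}
\item There are exactly $D$ eigenvalues. Each comes from a solution of \eqref{eq:eig} and has a unique eigenline. An eigenline carries a single eigenvalue, except when $r=2$ and $p$ is odd, where it carries a pair $\pm\lambda$.
\item If $T$ is real, an eigenvalue is real if and only if its eigenline is invariant under conjugation. In that case $x^{\otimes p}$ is real.
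\end{enumerate}
\end{lemma}

\begin{proof}
Given $x\neq0$ and $v\in\C^N$, put $\ell(z)=\bar x^\intercal z/\|x\|^2$ and define $S\in\cS_\C$ by
$S.z^p=p\,\ell(z)^d\,v^\intercal z-d\,(v^\intercal x)\,\ell(z)^p$. Differentiating at $z=x$ gives
\begin{equation}\label{eq:onto}
S.x^d=v,\qquad\text{with}\quad\|S\|\leq2p\,\|v\|/\|x\|^d .
\end{equation}
Hence the solutions $(T,\lambda,x)$ of \eqref{eq:eig} form an affine bundle over $\C\times\{\sum x_i^r=1\}$. This is a smooth variety of dimension $\dim\cS_\C$, and generic smoothness of its projection on $\cS_\C$ gives the covering. Since $\lambda=T.x^p$, we have $\dd\lambda[S]=S.x^p+p\lambda\sum_ix_i^{r-1}\dd x_i[S]$. The last sum vanishes by the normalization.

Let $r=p$. By \eqref{eq:onto}, the triples $(T,\lambda,\C x)$ with $T.x^d=\lambda x^{\circ d}$ and $\sum x_i^p=0$ form a variety of dimension $\dim\cS_\C-1$. Thus all eigenvectors of a generic tensor can be normalized. The eigenvalues are the roots of the discriminant of the form $\lambda\sum x_i^p-T.x^p$, which has degree $Nd^{N-1}$ in $\lambda$ \cite{Qi}. The discriminant is irreducible \cite[Chapter 13]{GKZ}, so these roots are generically simple. For $r=2$, a generic symmetric tensor has $(d^N-1)/(d-1)$ eigenvalues, counted up to sign when $p$ is odd \cite[Theorem 5.5]{CS}. They are generically nonzero by \eqref{eq:grad}.

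Enlarge $\cZ$ so that all this holds outside $\cZ$. The number of eigenvalues is then constant, so two branches having the same eigenvalue at one point have the same eigenvalue nearby. By \eqref{eq:grad} they have the same $x^{\otimes p}$, hence the same eigenline. The normalized vectors on $\C x$ are the $cx$ with $c^r=1$, and their eigenvalues are $c^{p-r}\lambda$. This proves the second point.

If $T$ and $\lambda$ are real, uniqueness gives $\C\bar x=\C x$. Conversely, if $\C x$ contains a real $y\neq0$, then $x^{\otimes p}$ equals $y^{\otimes p}/\sum y_i^p$ for $r=p$ and $\pm y^{\otimes p}/\|y\|^p$ for $r=2$. It is real, and so is $\lambda=T.x^p$.
\end{proof}

Note that $\cZ\cap\cS_\K$ has Lebesgue measure zero in $\cS_\K$, for both fields.

\subsection{Algebraic functions on the real line}

The area formula controls the derivative of an algebraic function on average over $\C$. Real noise requires a control on $\R$, which the next lemma provides. The degree of a meromorphic function on a disconnected surface is the sum of its degrees on the components, constants having degree zero.

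\begin{lemma}\label{lem:real}
Let $Y$ be a compact Riemann surface, possibly disconnected. Let $t$ and $f$ be meromorphic on $Y$, with $t$ nonconstant on each component. Put $f'=\dd f/\dd t$ and $f^\sharp=|f'|/(1+|f|^2)$. Then for $\kappa\geq1$,
\[
\int_\R\#\{P\in Y:\ t(P)=s,\ f^\sharp(P)\geq\kappa\}\,\psi(s)\,\dd s\leq\frac{C(\deg f+\deg f')}{\kappa}.
\]
\end{lemma}

\begin{proof}
Let $n=\deg f+\deg f'$ and
\[
v=\log\big(1+(f^\sharp/\kappa)^2\big)=\log\big(1+2|f|^2+|f|^4+|f'/\kappa|^2\big)-2\log(1+|f|^2).
\]
For meromorphic functions $h_i$, the Laplacian of $\log(1+\sum|h_i|^2)$ is a measure on $Y$ of total mass zero. Its negative part sits on the poles and has mass at most $4\pi\sum\deg h_i$. Hence $\Delta v$ has total variation at most $Cn$.

The function $u(z)=\sum_{t(P)=z}v(P)$ is nonnegative, and continuous outside a finite set. Its Laplacian on $\C$ is the image of $\Delta v$ by $t$, so it has total variation at most $Cn$ too. By the area formula,
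\[
\int_\C u\leq\kappa^{-2}\int_\C\ \sum_{t(P)=z}f^\sharp(P)^2=\pi\kappa^{-2}\deg f .
\]
Let $\eta=1/\kappa$ and $\Psi(s+i\sigma)=\psi(s)(\eta-|\sigma|)_+^2/(4\eta)$. Then $|\Psi|\leq C/\kappa$ and $\Delta\Psi=g-\psi(s)\delta_0(\sigma)$, where $g$ is a function with $|g|\leq C\kappa$. Test $\Delta u$ against mollifications of $\Psi$. Fatou's lemma, applied to the singular term, gives
\[
\int_\R u\,\psi\leq\|g\|_\infty\int_\C u+\|\Psi\|_\infty\,|\Delta u|(\C)\leq Cn/\kappa .
\]
Each point with $f^\sharp\geq\kappa$ contributes at least $\log2$ to $u$, which concludes the proof.
\end{proof}

\subsection{Stable eigenvalues}

The distance between two lines of $\C^N$ is the distance from a unit vector of one to the other. It is symmetric.

\begin{definition}
Let $T\notin\cZ$ and $L\geq1$. An eigenvalue of $T$ is \emph{$L$-stable} if
\begin{itemize}
\item it extends to a holomorphic function on $\{T'\in\cS_\C:\|T'-T\|<1/L\}$, bounded by $L$, whose value at each $T'$ is an eigenvalue of $T'$;
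\item its eigenline is at distance at least $1/L$ from every other eigenline of $T$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:stable}
There is a constant $C_0\geq1$ with the following property. Let $A\in\cS_\K$, $0<\eps_0\leq1$, $\kappa\geq1$ and $L\geq(N\kappa(1+\|A\|)/\eps_0)^{C_0}$. Then the expected number of eigenvalues of $A+\eps_0U$ that are not $L$-stable is at most $N^{C_0}D/\kappa$.
\end{proposition}

\begin{proof}
Write $T=A+\eps_0U$, which is almost surely outside $\cZ$.

\emph{Step 1: derivatives.} Let $f$ be one of the functions $x_i/x_j$ or $1/x_j$, and let $e$ index an entry. Condition on all real coordinates of $U$ except $t=\re U_e$, and let $t$ vary in $\C$. Almost surely the resulting line of tensors is not contained in $\cZ$. The solutions of \eqref{eq:eig} above its points outside $\cZ$ form a smooth algebraic curve. Let $Y$ be the smooth compactification of this curve, without the components on which $x_j$ vanishes identically.

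By Cramer's rule, each $h\in\{f,f'\}$ is a ratio $P_1/P_2$ of polynomials in $(x,\lambda,t)$ of degree at most $CN$, where $P_2$ vanishes identically on no component of $Y$. For generic $c$, the $\deg h$ points of $Y$ where $h=c$ are isolated solutions of the system formed by \eqref{eq:eig} and $P_1=cP_2$. In the two groups of variables $x$ and $(\lambda,t)$, this system has $N$ equations of bidegree at most $(d,1)$, one of bidegree $(r,0)$, and one of bidegree at most $(CN,CN)$. The multihomogeneous Bézout theorem \cite{MS} bounds the number of isolated solutions by the coefficient of $\zeta_1^N\zeta_2^2$ in
\[
(d\zeta_1+\zeta_2)^N\cdot r\zeta_1\cdot CN(\zeta_1+\zeta_2).
\]
Therefore $\deg h\leq CN^3D$.

Apply Lemma \ref{lem:real} and sum over $e$ and $f$. Outside a set of solutions of expected size at most $N^CD/\kappa$, we get
\begin{equation}\label{eq:der}
|\partial f/\partial T_e|\leq(\kappa/\eps_0)(1+|f|^2)
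\end{equation}
for all $e$ and all $f$ with nonzero denominator. It remains to show that \eqref{eq:der} implies stability.

\emph{Step 2: the inverse Jacobian.} Let $\cL$ denote any quantity bounded by $(N\kappa(1+\|A\|)/\eps_0)^C$. Choose $j$ maximizing $|x_j|$ and put
\[
y=x/x_j,\qquad\tau=1/x_j,\qquad\mu=(T.y^d)_j .
\]
Then $|y_i|\leq1$, $\tau^r=\sum_iy_i^r$ and $\lambda=\mu\tau^{r-p}$. The $N$ unknowns $(\mu,(y_i)_{i\neq j})$ solve the $N$ equations
\[
F(T;\mu,y):=T.y^d-\mu\,y^{\circ(r-1)}=0 .
\]
Let $J$ be the Jacobian of $F$ in these unknowns. By \eqref{eq:der}, the differentials of $y$ and $\tau$ with respect to $T$ have norm at most $\cL$, and so has that of $\mu$. Moreover $J\,\dd(\mu,y)[S]=-S.y^d$. By \eqref{eq:onto}, $J$ is invertible and $\|J^{-1}\|\leq\cL$.

We claim that $|\tau|\geq1/\cL$. If $|\tau|\leq1/2$, then $|\sum_{i\neq j}y_i^r|\geq1/2$, so $|y_i|^{r-1}\geq1/(2N)$ for some $i\neq j$. By \eqref{eq:onto} and $\|J\|\leq\cL$, there is $S$ with $\|S\|\leq\cL$ such that $\dd y[S]$ is the $i$-th basis vector. Then $\tau^{r-1}\dd\tau[S]=y_i^{r-1}$, and the claim follows.

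\emph{Step 3: continuation and separation.} The first two derivatives of $F$ are bounded by $\cL$ within distance one of $(T,\mu,y)$. By the implicit function theorem, $(\mu,y)$ is the only zero of $F(T;\cdot)$ in a ball of radius $1/\cL$. It also extends holomorphically to a ball of radius $1/\cL$ around $T$, with differential bounded by $\cL$. On a smaller ball of the same form, $\sum_iy_i^r$ stays within $|\tau|^r/2$ of its initial value. Hence $\tau$ and $\lambda=\mu\tau^{r-p}$ extend as well, with $|\lambda|\leq\cL$.

Finally, an eigenline at distance $\eta\leq1/(2N)$ from $\C y$ contains a vector $y'$ with $y'_j=1$ and $\|y'-y\|\leq CN\eta$. With $\mu'=(T.y'^d)_j$, this gives a zero of $F(T;\cdot)$ within $\cL\eta$ of $(\mu,y)$. So either $y'=y$ or $\eta\geq1/\cL$.
\end{proof}

\section{Correlations of the stable eigenvalues}\label{sec:corr}

In this section, we follow the stable eigenvalues under a second perturbation. Fix a subexponential $L\geq N$ and a deterministic $T_1\in\cS_\K\setminus\cZ$. Put
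\begin{equation}\label{eq:eps}
\eps=\exp\big(-\sqrt{N\log L}\big),\qquad T_2=T_1+\eps U',
\end{equation}
where $U'$ has the law of $U$. Then $1/\eps$ is subexponential and $\eps L^C\to0$ for every $C$. We take $N$ large. Constants and $o(1)$ terms may now depend on the fixed length of the tuples considered, and the $o(1)$ terms on the sequence $L$. They are uniform in $T_1$.

Let $\cA_\beta$ be the set of $L$-stable eigenvalues of $T_1$ of type $\beta$. We call its elements \emph{labels}, and we fix $\beta\in\{1,2\}$. For a label $a$, let $x_a$ solve \eqref{eq:eig} at $T_1$, let $u_a=x_a/\|x_a\|$, and let $\lambda_a$ be the value at $T_2$ of the holomorphic extension of $a$. Thus $\lambda_a$ is a random eigenvalue of $T_2$ and $|\lambda_a|\leq L$.

Two labels are \emph{related} if their eigenlines are equal or, when $\K=\R$, conjugate. Near $T_1$ each eigenvalue has only one continuous extension. By analytic continuation, the symmetries $(T,\lambda)\mapsto(\bar T,\bar\lambda)$ for $\K=\R$, and $(T,\lambda)\mapsto(T,-\lambda)$ for $r=2$ and $p$ odd, therefore pass to the extensions. Hence $\lambda_a\in\R^\beta$, and distinct related labels satisfy
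\begin{equation}\label{eq:related}
\lambda_b=-\lambda_a\quad(\beta=1),\qquad\lambda_b\in\{-\lambda_a,\bar\lambda_a,-\bar\lambda_a\}\quad(\beta=2).
\end{equation}

\subsection{Free tuples}

Let $V(a_1,\ldots,a_k)$ be the complex span of $u_{a_1},\ldots,u_{a_k}$, together with their conjugates if $\K=\R$. Put $\theta=1/(4L)$. A tuple $\mathbf a=(a_1,\ldots,a_k)\in\cA_\beta^k$ is \emph{free} if
\[
\dist\big(u_{a_j},V(a_1,\ldots,a_{j-1})\big)\geq\theta\qquad\text{for all }j\leq k .
\]

\begin{lemma}\label{lem:count}
For any $\mathbf a\in\cA_\beta^k$, at most $L^C$ labels $b$ satisfy $\dist(u_b,V(\mathbf a))<\theta$.
\end{lemma}

\begin{proof}
If two such labels have different eigenlines, the projections of their unit vectors on $V(\mathbf a)$ are at distance at least $1/L-2\theta=1/(2L)$. These projections lie in a unit ball of real dimension at most $4k$. So there are at most $(1+4L)^{4k}$ eigenlines, each carrying at most two labels.
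\end{proof}

Even if $u_b$ belongs to $V(\mathbf a)$, its $p$-th tensor power is independent of the others.

\begin{lemma}\label{lem:indep}
Let $\mathbf a\in\cA_\beta^k$ be free and let $b\in\cA_\beta$ be related to none of its labels. Put $z_0=u_b$. Let $z_1,\ldots,z_n$ be the list $u_{a_1},\ldots,u_{a_k}$, each vector being followed by its conjugate when $\K=\R$ and $\beta=2$. Then for all complex numbers $c_h$,
\[
\Big\|\sum_{h=0}^nc_hz_h^{\otimes p}\Big\|\geq L^{-C}\max_h|c_h| .
\]
The same bound holds without $b$ and $z_0$.
\end{lemma}

\begin{proof}
Let $z_i$ be $u_{a_j}$ or the conjugate that follows it. All earlier vectors of the list lie in the union of at most three subspaces: $V(a_1,\ldots,a_{j-1})$, the line $\C u_b$, and, in the second case, the line $\C u_{a_j}$. The vector $z_i$ is at distance at least $\theta$ from each of them. For the first one this is freeness, since that subspace is invariant under conjugation when $\K=\R$. For the two lines it is stability, since $z_i$ spans a different eigenline.

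For each subspace, choose a linear form of norm one which vanishes on it and has modulus at least $\theta$ at $z_i$. Since $p\geq3$, we can multiply these forms and complete the product to degree $p$ with powers of $z\mapsto\bar z_i^\intercal z$. We obtain $S_i\in\cS_\C$ with
\[
\|S_i\|\leq1,\qquad|S_i.z_i^p|\geq\theta^3,\qquad S_i.z_h^p=0\quad(h<i).
\]
Take $S_0=\bar z_0^{\otimes p}$. Pairing $W=\sum_hc_hz_h^{\otimes p}$ with $S_i$ gives $\theta^3|c_i|\leq\|W\|+\sum_{h>i}|c_h|$. We conclude by downward induction on $i$.
\end{proof}

\subsection{Joint densities}

\begin{lemma}\label{lem:density}
Let $\mathbf a\in\cA_\beta^k$ be free. Then $\lambda_{\mathbf a}=(\lambda_{a_1},\ldots,\lambda_{a_k})$ has a density $q_{\mathbf a}$ on $\R^{\beta k}$ whose supremum and Lipschitz constant are at most $D^{o(1)}$. If $b\in\cA_\beta$ is related to no label of $\mathbf a$, then one of $(\lambda_{\mathbf a},\re\lambda_b)$ and $(\lambda_{\mathbf a},\im\lambda_b)$ has a density on $\R^{\beta k+1}$ bounded by $D^{o(1)}$.
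\end{lemma}

\begin{proof}
View the eigenvalues as functions on the real Euclidean space $\cS_\K$. By \eqref{eq:grad}, the gradient of $\re(c\lambda_a)$ at $T_1$ is $\bar c\,\bar x_a^{\otimes p}$ if $\K=\C$, and $\frac12(c\,x_a^{\otimes p}+\bar c\,\bar x_a^{\otimes p})$ if $\K=\R$. Recall that $\|x_a\|\geq1$ and that $x_a^{\otimes p}$ is real when $\beta=1$. By Lemma \ref{lem:indep}, the differential of $\lambda_{\mathbf a}$ has $\beta k$ singular values at least $L^{-C}$.

If $\K=\C$, the same lemma allows us to append $\re\lambda_b$. If $\K=\R$, let $E$ be the real span of the previous gradients. The lemma gives
\[
\dist(\re x_b^{\otimes p},E)^2+\dist(\im x_b^{\otimes p},E)^2=\dist(x_b^{\otimes p},E+iE)^2\geq L^{-C},
\]
so that one of $\re\lambda_b$ and $\im\lambda_b$ can be appended. Here we also use Cauchy's estimates, which bound the first two derivatives of all the extensions by $L^C$ within distance $1/(2L)$ of $T_1$.

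In every case we have a map $g$ with values in $\R^n$, $n\leq2k+1$, whose differential at $T_1$ has $n$ singular values at least $L^{-C}$. There are at most $2N^p$ real coordinates, and they differ from orthonormal ones by bounded factors. By the Cauchy-Binet formula, some $n$ of them give a square Jacobian matrix whose determinant has modulus at least $L^{-C}$. Its inverse is then bounded by $L^C$.

Condition on the other coordinates of $U'$, and consider
\[
\tilde g=\eps^{-1}\big(g(T_1+\eps U')-g(T_1)\big)
\]
as a function of the chosen ones. On $(-2,2)^n$, its Jacobian matrix is within $\eps L^C$ of the square matrix above, and its second derivatives are at most $\eps L^C$. By \eqref{eq:eps}, $\tilde g$ is a diffeomorphism onto its image. Its conditional density is $(\psi^{\otimes n}/|\det\dd\tilde g|)\circ\tilde g^{-1}$, which has compact support in that image. Extended by zero, this density has $C^1$ norm at most $L^C$. Undoing the scaling and averaging over the other coordinates gives the bound $(L/\eps)^C=D^{o(1)}$.
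\end{proof}

\subsection{Concentration of the empirical correlations}

Put $w=D^{-1/4}$ and cut $\R^\beta$ into half-open cubes of side $w$, called \emph{cells}. A cell is \emph{admissible} if it meets $\{|z|\leq L\}$ and is at distance at least $w$ from the origin ($\beta=1$) or from both axes ($\beta=2$). There are at most $16L^2w^{-\beta}$ admissible cells.

Given a subexponential $\Gamma$, put $s=\Gamma D^{-1/\beta}$, so that $s=o(w)$. A \emph{window} is a Borel subset $B$ of the centered ball of radius $s$ in $\R^\beta$, with Lebesgue measure $|B|\geq1/(\Gamma D)$. For a cell $Q$, define
\[
X_k(Q,B)=\frac{\#\{(a_1,\ldots,a_k)\in\cA_\beta^k\text{ distinct}:\ \lambda_{a_1}\in Q,\ \lambda_{a_i}-\lambda_{a_1}\in B\text{ for }i\geq2\}}{Dw^\beta\,(D|B|)^{k-1}} .
\]
The variable $\rho_Q:=X_1(Q,B)$ does not depend on $B$. It is the empirical density in $Q$. It need not concentrate, but it determines all the other $X_k$.

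\begin{proposition}\label{prop:moments}
For fixed $k$ and $\Gamma$, uniformly over admissible cells and windows,
\[
\E\rho_Q^2\leq D^{o(1)},\qquad\E\big(X_k(Q,B)-\rho_Q^k\big)^2\leq D^{-1/4+o(1)} .
\]
\end{proposition}

\begin{proof}
Let $z_Q$ be the center of $Q$ and put
\[
M_n=D^{-n}\sum_{\mathbf a\in\cA_\beta^n\text{ free}}q_{\mathbf a}(z_Q,\ldots,z_Q).
\]
By Lemma \ref{lem:density}, $M_n\leq D^{o(1)}$. We prove that whenever $k_1+\cdots+k_\ell=n$,
\begin{equation}\label{eq:mixed}
\E\prod_{j=1}^\ell X_{k_j}(Q,B)=M_n+O(D^{-1/4+o(1)}).
\end{equation}
This gives the first bound. It also gives the second one, since $\E X_k^2$, $\E X_k\rho_Q^k$ and $\E\rho_Q^{2k}$ then have the same main term $M_{2k}$.

Expanding the product, the left side of \eqref{eq:mixed} becomes
\[
\frac1{D^n|\mathcal O|}\sum_{\mathbf a}\P(\lambda_{\mathbf a}\in\mathcal O).
\]
The sum is over $n$-tuples divided into $\ell$ blocks, with distinct labels inside each block. The set $\mathcal O\subset\R^{\beta n}$ has measure $w^{\beta\ell}|B|^{n-\ell}$ and lies within $Cw$ of $(z_Q,\ldots,z_Q)$. Every free tuple appears in the sum. By the Lipschitz bound of Lemma \ref{lem:density}, the free tuples contribute $M_n+O(wD^{o(1)})$.

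Now scan a non-free tuple from left to right, and keep a position whenever the tuple of kept labels remains free. Fix the set of kept positions. Suppose that it has $i<n$ elements and meets $\ell'$ blocks. By Lemma \ref{lem:count}, there are at most $D^{i+o(1)}$ corresponding tuples.

On the event $\lambda_{\mathbf a}\in\mathcal O$, all the eigenvalues are within $s$ of $Q$, and those of a block are within $2s$ of each other. The vector of kept eigenvalues is thus confined to a set of measure at most
\begin{equation}\label{eq:vol}
Cw^{\beta\ell'}s^{\beta(i-\ell')}=D^{-i+o(1)}(Dw^\beta)^{\ell'} .
\end{equation}
Its density is at most $D^{o(1)}$, and $1/(D^n|\mathcal O|)\leq D^{o(1)}(Dw^\beta)^{-\ell}$. So these tuples contribute at most $D^{o(1)}(Dw^\beta)^{\ell'-\ell}$. As $Dw^\beta\geq D^{1/2}$, this suffices if $\ell'<\ell$.

If $\ell'=\ell$, we need one more small factor. Let $b$ be the label at the first position that was not kept. There are three cases.
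\begin{itemize}
\item The label $b$ is related to no kept label. Both $\re\lambda_b$ and $\im\lambda_b$ are confined to intervals of length $2w$. The second part of Lemma \ref{lem:density} gives an extra factor $2w$.
\item The label $b$ equals a kept label, necessarily of another block. The eigenvalues of these two blocks are within $4s$ of each other. Then \eqref{eq:vol} holds with $\ell-1$ in place of $\ell'$, which gives an extra factor $(Dw^\beta)^{-1}$.
\item The label $b$ is related to a kept label and differs from it. The $s$-neighbourhood of $Q$ lies in an open half-line or quadrant, so the event is empty by \eqref{eq:related}.
\end{itemize}
This proves \eqref{eq:mixed}.
\end{proof}

\section{Convergence to the Poisson process}\label{sec:poisson}

In this section, we prove Theorem \ref{thm:main}. We know nothing about the positions of the unstable eigenvalues. The following form of a lemma of Stone \cite{Stone} shows that they can disturb only a few others.

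\begin{lemma}\label{lem:stone}
Let $\lambda'$ belong to a finite subset of $\C$ with more than $j$ points. At most $7j$ other points $\lambda$ of the set satisfy $|\lambda-\lambda'|\leq R_j(\lambda)$.
\end{lemma}

\begin{proof}
Cut the plane into seven sectors of angle $2\pi/7<\pi/3$ with apex $\lambda'$. Suppose that one contains $j+1$ such points, and let $\lambda$ be the farthest from $\lambda'$. The other $j$ are strictly closer to $\lambda$ than $\lambda'$ is. Hence $R_j(\lambda)<|\lambda-\lambda'|$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call a random set \emph{negligible} if its cardinality is $o(D/\Lambda)$ in probability.

\emph{Step 1: two perturbations.} Put
\[
\eps_0=\frac1{2N^pL_0},\qquad\kappa=N^{C_0+1}\Lambda,\qquad L=\big(N\kappa(1+L_0)/\eps_0\big)^{C_0},
\]
and define $\eps$ by \eqref{eq:eps}. The sequence $L$ is subexponential and $\eps\leq\eps_0$ for large $N$. With $T,U,U'$ independent, let $T_1=T+\eps_0U$ and $T_2=T_1+\eps U'$. Since $\|T_2-T\|\leq1/L_0$, we have $d_{\mathrm{TV}}(T_2,T)\to0$. It is enough to prove the theorem for $T_2$, which is almost surely outside $\cZ$ and so has $D$ eigenvalues.

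By Proposition \ref{prop:stable}, with probability tending to one, $T_1\notin\cZ$ and at most $D/(\sqrt N\Lambda)$ of its eigenvalues are not $L$-stable. We condition on such a $T_1$ and use the notation of Section \ref{sec:corr}, for both types. For distinct labels, the difference of the two extensions is a nonzero holomorphic function. Hence the $\lambda_a$ are almost surely distinct, and the remaining eigenvalues of $T_2$ form a negligible set.

\emph{Step 2: good cells.} We attach each $a\in\cA_\beta$ to the cell of $\R^\beta$ containing $\lambda_a$. By Lemma \ref{lem:density}, the expected number of labels in non-admissible cells is at most $D^{1+o(1)}w$, so they are negligible.

By Proposition \ref{prop:moments}, there is a subexponential $\Lambda_0$ such that $\Lambda_0\geq N\Lambda L^2(1+\E\rho_Q^2)$ for all admissible $Q$. A cell contains $Dw^\beta\rho_Q$ labels. For each type, the expected number of labels in admissible cells with $\rho_Q\notin[\Lambda_0^{-1},\Lambda_0]$ is therefore at most
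\[
\sum_QDw^\beta\,\frac{1+\E\rho_Q^2}{\Lambda_0}\leq\frac{16D}{N\Lambda}.
\]

For the other admissible cells, let $s_Q$ be the largest integer power of $e^{1/N}$ not exceeding $(v_\beta D\rho_Q)^{-1/\beta}$, where $v_1=2$ and $v_2=\pi$. It ranges over a deterministic set of $O(N^2)$ values, all of the form $D^{-1/\beta+o(1)}$.

A \emph{shape} is either a nonempty finite union of half-open boxes of $\R^\beta$ with rational vertices, or the centered ball of radius $(cm_N)^{1/\beta}$ for a rational $c>0$. For a shape $B_0$ and $k\geq1$, consider the test
\begin{equation}\label{eq:test}
|X_k(Q,s_QB_0)-\rho_Q^k|\leq D^{-1/16}.
\end{equation}
All possible values of $s_QB_0$ are windows for a suitable $\Gamma$. By Proposition \ref{prop:moments} and a union bound over these values, the probability that a given cell has $\rho_Q\in[\Lambda_0^{-1},\Lambda_0]$ and fails the test is at most $D^{-1/8+o(1)}$. The expected number of labels in such cells is at most $16L^2\Lambda_0D^{7/8+o(1)}$, so they are negligible.

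Enumerate the countably many pairs $(k,B_0)$. If $j_N\to\infty$ slowly enough, the labels in cells failing one of the first $j_N$ tests are still negligible. A cell is \emph{good} if it is admissible, has $\rho_Q\in[\Lambda_0^{-1},\Lambda_0]$, and passes these tests. An eigenvalue of $T_2$ is good if it is $\lambda_a$ for a label in a good cell, and \emph{bad} otherwise. The bad eigenvalues are negligible. Good eigenvalues have the type of their label, and two good eigenvalues of different types are at distance at least $w$.

\emph{Step 3: statistics in a good cell.} Take any sequence of realizations and of good cells $Q\subset\R^\beta$. The only randomness in this step is a label $a$ chosen uniformly in $Q$. Put
\[
\Theta_a=\sum_{b\in\cA_\beta\setminus\{a\}}\delta_{(\lambda_b-\lambda_a)/s_Q}.
\]
For a shape $B_0$, the factorial moment of order $k-1$ of $\Theta_a(B_0)$ is exactly
\[
\big(Ds_Q^\beta|B_0|\big)^{k-1}\,\frac{X_k(Q,s_QB_0)}{\rho_Q}.
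\]
By \eqref{eq:test} and $\rho_Q\geq1/\Lambda_0$, it equals $(1+o(1))(|B_0|/v_\beta)^{k-1}$.

If $B_0$ is a union of boxes, $\Theta_a(B_0)$ thus converges, with its moments, to the Poisson law of mean $|B_0|/v_\beta$. Convergence of the means and of the void probabilities on these sets implies convergence to a simple point process \cite[Theorem 4.18]{Kal}. For the balls, we use the first two moments and $m\to\infty$. We obtain
\begin{equation}\label{eq:cell}
\Theta_a\to\Pi_\beta\ \text{ in law},\qquad\frac1m\,\Theta_a\big(\{|z|\leq(cm)^{1/\beta}\}\big)\to c\ \text{ in probability}.
\end{equation}

\emph{Step 4: the full spectrum.} Choose $\delta=\delta_N\to0$ with $1/N\leq\delta\leq1$ such that, with probability tending to one, there are at most $\delta^3D/\Lambda$ bad eigenvalues. We work on this event and put $j=\lceil1/\delta\rceil$.

An eigenvalue $\lambda$ is \emph{spoiled} if, apart from $\lambda$ itself, there is a bad eigenvalue within distance $R_j(\lambda)$, or there are more than $\delta m$ within distance $R_m(\lambda)$. By Lemma \ref{lem:stone}, the number of spoiled eigenvalues is at most
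\[
(7j+7/\delta)\,\delta^3D/\Lambda\leq21\delta^2D/\Lambda .
\]
A good cell is \emph{very good} if at most a proportion $\delta$ of its labels give spoiled eigenvalues. The good cells that are not very good contain at most $21\delta D/\Lambda$ labels, which is negligible.

Repeat Step 3 with very good cells, and write $\lambda=\lambda_a$. With probability tending to one, $\lambda$ is not spoiled. Every other eigenvalue at distance less than $w$ from $\lambda$ is either counted in $\Theta_a$ or bad. Note also that $s_Qm^{1/\beta}=o(w)$.

For $c>1$, \eqref{eq:cell} gives $R_m(\lambda)\leq s_Q(cm)^{1/\beta}$ with probability tending to one. For $c<1$ and $\lambda$ not spoiled, this inequality would force $\Theta_a$ to have at least $(1-\delta)m$ points in the ball of radius $(cm)^{1/\beta}$. By \eqref{eq:cell}, this has vanishing probability. Hence
\[
R_m(\lambda)/(s_Qm^{1/\beta})\to1\quad\text{in probability}.
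\]
Next, if $\lambda$ is not spoiled, the eigenvalues missing from $\Theta_a$ are at distance at least $\min(R_j(\lambda),w)$ from $\lambda$. If moreover $R_j(\lambda)<w$, then $\Theta_a$ has at least $j$ points in the ball of radius $R_j(\lambda)/s_Q$. Since $j\to\infty$, \eqref{eq:cell} shows that $\min(R_j(\lambda),w)/s_Q\to\infty$ in probability.

Thus $\Xi_\lambda$ is obtained from $\Theta_a$ by a dilation tending to the identity and by adding points that escape to infinity. It converges in law to $\Pi_\beta$. The sequence of realizations and cells was arbitrary. So there is a deterministic $\eta_N\to0$ such that the average of $\Phi(\Xi_\lambda)$ over any very good cell of $\R^\beta$ is within $\eta_N$ of $\pi_\beta(\Phi)$.

\emph{Step 5: regions.} Let $\Omega$ be a region. At most two cells of $\R$ meet both $\Omega$ and its complement. At most $CL/w$ admissible cells of $\R^2$ do so, because the boundary of a convex subset of $\{|z|\leq3L\}$ has length at most $6\pi L$. The good cells among them contain at most $CL\Lambda_0Dw=o(D/\Lambda)$ labels.

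Summing over the very good cells contained in $\Omega$, and bounding all other terms by $2\|\Phi\|_\infty$, we get
\[
\Big|\sum_{\lambda\in\Sp(T_2)\cap\Omega}\big(\Phi(\Xi_\lambda)-\pi_{\beta(\lambda)}(\Phi)\big)\Big|\leq\eta_N\,|\Sp(T_2)\cap\Omega|+o(D/\Lambda),
\]
simultaneously for all regions. This proves the theorem.
\end{proof}

\section{Application 1: Wigner and Lévy tensors}\label{sec:levy}

We recall the models of \cite{BI}. Both are of the form $X/b_N$, where the entries of $X$ are independent up to symmetry. For a Wigner tensor, $b_N=N^{d/2}$ and the entries are centered with finite moments, their laws depending only on the pattern of equal indices. For a Lévy tensor, they have a common law with regularly varying tail of index $\alpha\in(0,2)$, and $b_N=N^{d/\alpha+o(1)}$. No truncation is made here.

\begin{proof}[Proof of Corollary \ref{cor:levy}]
Let $\Gamma$ be the common subexponential bound. A density $f$ on $\K$ of total variation at most $\Gamma$ satisfies $\|f(\cdot-h)-f\|_1\leq\Gamma|h|$. By independence,
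\[
d_{\mathrm{TV}}(T+H,T)\leq N^p\,\Gamma\,\|H\| .
\]
By Markov's inequality and a union bound over the entries,
\[
\P(\|T\|>L_0)\leq N^p\,\Gamma\,(N^p/L_0)^\gamma .
\]
So $T$ is regular, with $L_0=(N\Gamma)^C$ and $C$ large in terms of $p$ and $\gamma$. In the two models, division by $b_N$ multiplies the total variation of the densities by $b_N\leq N^C$. The moment bound holds with $\gamma=2$ for Wigner tensors and $\gamma=\alpha/2$ for Lévy tensors.
\end{proof}

\begin{remark}
Both types are needed in Theorem \ref{thm:main}. For the real Gaussian tensor, the expected number of real E-eigenvalues is $d^{N/2+o(N)}$ \cite{ABC}, so the limit for $r=2$ is $\Pi_2$.

On the other hand, let $p=3$ and $r=2$. For the identity tensor, \eqref{eq:eig} has the $2(2^N-1)$ real solutions $\pm(|I|^{-1/2},|I|^{-1/2}\mathbf 1_I)$, $\emptyset\neq I\subset\{1,\ldots,N\}$. The inverse Jacobian at each of them has norm $O(\sqrt N)$, so they persist under real perturbations of norm $N^{-C}$. After a real Gaussian perturbation of size $e^{-\sqrt N}$, all E-eigenvalues are therefore real with high probability, and the limit is $\Pi_1$.
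\end{remark}

\section{Application 2: perturbed hypergraphs}\label{sec:hyper}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Conditioning on $A$ gives
\[
d_{\mathrm{TV}}(A+\sigma_NG+H,\,A+\sigma_NG)\leq C\|H\|/\sigma_N .
\]
Moreover $\sigma_N\leq1$, and $\|G\|\leq N^p$ with probability tending to one. Hence $A+\sigma_NG$ is regular. A heavy-Wigner tensor has entries with second moment $O(N^{1-p})$, so that $\E\|A\|^2=O(N)$. An adjacency tensor has entries in $[0,1]$, so that $\|A\|\leq N^{p/2}$.
\end{proof}

\begin{remark}\label{rem:ER}
The perturbation cannot be removed in general. Let $r=p$ and let $H$ be the Erd\H{o}s-Rényi hypergraph with parameter $c/N^{p-1}$. With high probability it has $k\geq c'N$ isolated vertices, for some $c'>0$. Let $H'$ be obtained by deleting them. The formula of Cooper and Dutle \cite{CD} for the characteristic polynomial of a disjoint union gives
\[
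\chi_H(\lambda)=\lambda^{kd^{N-1}}\,\chi_{H'}(\lambda)^{d^k}.
\]
Every eigenvalue of $H$ thus has exponentially large multiplicity. By Corollary \ref{cor:smooth}, a perturbation of size $e^{-\sqrt N}$ turns this spectrum into a simple one with Poisson statistics.
\end{remark}

\end{document}
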